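\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GD}{\textup{GD}}
\newcommand{\CCD}{\textup{CCD}}
\newcommand{\CCM}{\textup{CCM}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Largest Possible Speedup of Cyclic Coordinate Descent\\ over Gradient Descent under Isotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saha and Tewari showed that, under an isotonicity assumption, cyclic
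coordinate descent started from a subsolution or a supersolution never falls
behind gradient descent. We ask how far ahead it can get, and prove that the
answer is a factor of two. On every instance, $2k+\tilde O(k^{2/3})$ gradient
steps match $k$ sweeps, in both iterates and objective values, up to an error
smaller than any prescribed power of $1/k$. The result does not depend on the
dimension. It allows non-quadratic losses, any separable convex regularizer,
and a new update order in each sweep. The constant two is optimal. For
Lasso-type problems it is attained on every instance and by every fixed order:
$k$ Gauss--Seidel sweeps are equivalent to $2k\pm\tilde O(\sqrt k)$ Jacobi
steps. This gives a nonlinear, finite time form of a rule known classically
for the spectral radii of linear iterations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A common argument for coordinate descent is that each update sees the updates
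made just before it, while gradient descent computes all coordinates from the
same old point. This paper determines what that advantage is worth for a class
of problems of the form
\begin{equation}
\label{eq:problem}
\min_{x\in\RR^d}\ F(x):=f(x)+h(x),\qquad h(x)=\sum_{j=1}^d h_j(x_j),
\end{equation}
where $f$ is convex and differentiable and each $h_j$ is convex. The main
examples of $h$ are $\lambda\|x\|_1$ and the indicator function of a box.

Saha and Tewari \cite{ST} proved that the advantage is real when
$h=\lambda\|\cdot\|_1$, the map $x\mapsto x-\nabla f(x)/L$ preserves the
componentwise order, and the starting point is a subsolution or a
supersolution. Here $L$ is the Lipschitz constant of $\nabla f$. Write
$x^{(k)}$, $y^{(k)}$ and $z^{(k)}$ for the iterates of gradient descent (\GD),
cyclic coordinate descent (\CCD) and cyclic coordinate minimization (\CCM).
Their theorem says that
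\begin{equation}
\label{eq:ST}
F(z^{(k)})\le F(y^{(k)})\le F(x^{(k)})\qquad\text{for all }k.
\end{equation}
Unlike a worst case rate, \eqref{eq:ST} compares the algorithms on each
individual problem. It does not say how large the gain is, and so leaves room
for problems on which a well chosen order of the coordinates is enormously
faster than \GD. A single sweep can, after all, carry information along a chain
of $d$ coordinates, which takes \GD\ $d$ steps.

We show that the gain of \CCD\ is at most a factor of two. Let $R$ be the
distance from the starting point to a minimizer. For every $\Lambda>0$ and
every $m\ge 2k+8k^{2/3}\Lambda^{1/3}+16\Lambda$, we prove
\begin{equation}
\label{eq:headline}
F(x^{(m+1)})-\tfrac12LR^2e^{-\Lambda}\ \le\ F(y^{(k)})\ \le\ F(x^{(k)}).
\end{equation}
The order of the coordinates may be chosen afresh in every sweep, with full
knowledge of $F$. For \CCM\ the factor is $2L/\mu$, where $\mu$ bounds the
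curvature of $f$ along single coordinates from below. Both factors are optimal,
and some error term is necessary. For quadratic $f$ and a fixed order we also
prove a matching bound in the other direction, which identifies the speedup on
every instance.

The hypotheses hold, for example, for discrete obstacle problems started at the
obstacle. They are restrictive, but for our question they cannot simply be
dropped. Without either isotonicity or the starting condition, \GD\ may need
exponentially many steps to match $k$ sweeps, already in dimension two.

\paragraph{Related Work}
For linear systems, the question has a classical answer in terms of the spectral
radii $\rho_{\rm J}$ and $\rho_{\rm GS}$ of the Jacobi and Gauss--Seidel
iterations. Young \cite{Young} proved $\rho_{\rm GS}=\rho_{\rm J}^2$ for
consistently ordered matrices. For positive definite matrices with nonpositive
off-diagonal entries, work of Kahan and Varga gives
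$\rho_{\rm J}^2\le\rho_{\rm GS}\le\rho_{\rm J}/(2-\rho_{\rm J})$ for every fixed
order; see \cite{Varga59} and \cite[Chap.~4]{VargaBook}. This is the closest
precedent for our results, and the constant two goes back to it. It concerns
the limit $k\to\infty$ for one fixed linear iteration, and its proof uses
Perron--Frobenius theory. G\"urb\"uzbalaban et al.\ \cite{GOPV,GOVW} use related
spectral methods to compare cyclic and random orders on quadratics.

For nonlinear monotone iterations, comparisons in the direction of
\eqref{eq:ST} go back to Rheinboldt \cite{Rheinboldt}. In the other direction,
Tsitsiklis \cite{Tsitsiklis} showed that updating all coordinates at once is at
least as good as updating a subset. This bounds the speedup of a sweep by $d$,
or by the number of stages if the sweep can be run in parallel stages. We know
of no earlier bound for nonlinear problems and general orders that is
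independent of $d$. The convergence rates obtained after \cite{ST}, such as
\cite{BT13,SunHong,SunYe}, need no isotonicity, but they describe the worst case
over a class of functions. Zhu et al.\ \cite{Zhu} study individual instances,
with the aim of predicting which of the Jacobi and Gauss--Seidel updates has the
smaller loss at a prescribed budget.

Some of our tools are borrowed. Lemma~\ref{lem:basic} and the monotonicity of the
iterates adapt arguments of \cite{ST} to general $h$. Taking componentwise
maxima is standard in submodular minimization \cite{Topkis}, and comparing two
discrete evolutions at all pairs of times is in the spirit of Crandall and
Liggett \cite{CL}. The reweighting of triangular parts in
Section~\ref{sec:quadratic} comes from the theory of Young and Varga.

\paragraph{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:algorithms} fix notation and describe the
algorithms. Section~\ref{sec:analysis} states the assumptions and bounds the lead
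of one algorithm's iterates over another's. Section~\ref{sec:rates} turns these
bounds into the main theorem on objective values and shows in what sense it is
sharp. Section~\ref{sec:conclusion} lists open questions. A scalar inequality
and the examples are proved in the appendix.

\section{Preliminaries and Notation}
\label{sec:prelim}

The norm $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices.
Inequalities between vectors, the maximum $x\vee y$, the minimum $x\wedge y$ and
the positive part $x_+=x\vee0$ are all componentwise. A map is \emph{isotone} if
it preserves the order $\le$. We write $x[j{:}t]$ for the vector $x$ with its
$j$th entry replaced by $t$.

Throughout, $f:\RR^d\to\RR$ is convex and differentiable, each
$h_j:\RR\to\RR\cup\{+\infty\}$ is proper, closed and convex, and $L>0$. The set
$\dom h$ is a product of intervals, so it is closed under $\vee$ and $\wedge$.
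The proximal map
\[
S_j(a):=\argmin_t\ h_j(t)+\tfrac L2(t-a)^2
\]
is nondecreasing and $1$-Lipschitz. Hence
\begin{equation}
\label{eq:prox}
(S_j(a)-S_j(b))_+\le(a-b)_+ .
\end{equation}

Two standard facts are needed for quadratic $f$. The numerical radius of a square
matrix is $\omega(M)=\max\{|\xi^*M\xi|:\xi\in\mathbb C^d,\ \|\xi\|=1\}$. It
satisfies $\|M\|\le2\omega(M)$ and Berger's power inequality
$\omega(M^i)\le\omega(M)^i$ (see \cite{Pearcy}). If $M$ has nonnegative entries,
then $|\xi^*M\xi|\le|\xi|^\top M|\xi|$, and therefore
\begin{equation}
\label{eq:berger}
\|M^i\|\le2\,\lambda_{\max}\big(\tfrac12(M+M^\top)\big)^i\qquad(i\ge0).
\end{equation}
The second fact is Hoeffding's lemma \cite{Hoeffding}:
\begin{equation}
\label{eq:hoeffding}
1-p+pe^t\le e^{pt+t^2/8}\qquad(p\in[0,1],\ t\in\RR).
\end{equation}

\section{Algorithms}
\label{sec:algorithms}

Define $T:\RR^d\to\dom h$ by
\[
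T_j(x):=S_j\big(x_j-\partial_jf(x)/L\big).
\]
We have $T_j(x)=x_j$ exactly when $x_j$ minimizes $f(x[j{:}t])+h_j(t)$ over $t$.
The fixed points of $T$ are the minimizers of $F$. The three algorithms are as
follows.

\begin{description}
\item[Gradient Descent (\GD).] Set $x^{(m+1)}=T(x^{(m)})$.
\item[Cyclic Coordinate Descent (\CCD).] Start a sweep with $y=y^{(k)}$. Visit
each coordinate $j$ once and replace $y_j$ by $T_j(y)$. The result is
$y^{(k+1)}$.
\item[Cyclic Coordinate Minimization (\CCM).] Start a sweep with $z=z^{(k)}$.
Visit each coordinate $j$ once and replace $z_j$ by $\argmin_tF(z[j{:}t])$. The
result is $z^{(k+1)}$.
\end{description}

Unless we speak of a \emph{fixed order}, the order of the visits may change
arbitrarily between sweeps. An important special case is
\begin{equation}
\label{eq:quadratic}
f(x)=\tfrac12\inner{Ax}{x}+\inner bx,\qquad A\text{ symmetric positive semidefinite}.
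\end{equation}
If every diagonal entry of $A$ equals $L$, then \CCD\ and \CCM\ coincide with the
Gauss--Seidel method for \eqref{eq:problem}. In that case \GD\ is the Jacobi
method, which performs the $d$ exact coordinate minimizations simultaneously.
Any $A$ with positive diagonal can be brought to this form by rescaling the
coordinates. Rescaling keeps $h$ separable and commutes with both methods.

\section{Analysis}
\label{sec:analysis}

The following assumption of \cite{ST} is in force from now on.

\begin{assumption}
\label{asmp:iso}
The map $x\mapsto x-\nabla f(x)/L$ is isotone.
\end{assumption}

For twice differentiable $f$, it says that the Hessian has nonpositive
off-diagonal entries and diagonal entries at most $L$. We do not require
$\nabla f$ to be $L$-Lipschitz, which lets us include the Jacobi method.

\begin{definition}
A point $x\in\dom h$ is a \emph{subsolution} if $x\le T(x)$, and a
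\emph{supersolution} if $x\ge T(x)$.
\end{definition}

For $h=\lambda\|\cdot\|_1$ these are the notions of \cite{ST}, where they are
shown not to depend on the step size. Replacing $F(x)$ by $F(-x)$ preserves
Assumption~\ref{asmp:iso} and exchanges the two notions. We therefore treat only
subsolutions.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] $T$ is isotone, and $\partial_jf(x)$ is nonincreasing in $x_i$ for $i\ne j$.
\item[(b)] If $u\le v$, then $f(v)\le f(u)+\inner{\nabla f(u)}{v-u}+\frac L2\|v-u\|^2$.
\item[(c)] If $x$ is a subsolution, so is every $x'$ with $x\le x'\le T(x)$. If $x$ and $y$ are subsolutions, so is $x\vee y$.
\item[(d)] If $v$ is a subsolution and $u\le v$, then $F(v)\le F(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from the assumption. For (b), the assumption gives
$\nabla f(u+s(v-u))-\nabla f(u)\le Ls(v-u)$ for $s\in[0,1]$. Take the inner product
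with $v-u\ge0$ and integrate. Part (c) follows from $T(x')\ge T(x)\ge x'$ and
$T(x\vee y)\ge T(x)\vee T(y)$.

For (d), let $\xi=L(v-T(v))-\nabla f(v)$, so that $\xi_j\in\partial h_j(T_j(v))$.
The convex function $h_j(t)-\xi_jt$ is then minimized at $T_j(v)$, and so
\begin{equation}
\label{eq:slope}
h_j(t')\le h_j(t)+\xi_j(t'-t)\qquad\text{whenever }t\le t'\le T_j(v).
\end{equation}
With the convexity of $f$, this gives
$F(v)\le F(u)+\inner{\nabla f(v)+\xi}{v-u}$. The inner product is nonpositive
because $\nabla f(v)+\xi=L(v-T(v))\le0$.
\end{proof}

All iterates will increase with time. So $(y-x)_+$ measures the \emph{lead} of
$y$ over $x$, and our aim is to show that \GD\ removes this lead.

\subsection{Gradient Descent}

By Lemma~\ref{lem:basic}(c), \GD\ started from a subsolution produces a
nondecreasing sequence of subsolutions. The next lemma is the usual proximal
gradient inequality \cite[Lemma~2.3]{BT09}, applied to a step in which each
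coordinate stops once it has caught up with $y$.

\begin{lemma}
\label{lem:gd}
Let $x$ and $y$ be subsolutions, $v=x\vee y$ and $\tilde x=T(x)\wedge v$. Then
\begin{equation}
\label{eq:capped}
F(\tilde x)-F(v)\le\tfrac L2\Big(\|(y-x)_+\|^2-\|(y-T(x))_+\|^2\Big).
\end{equation}
Consequently,
\begin{equation}
\label{eq:values}
F(T(x))\le F(y)+\tfrac L2\|(y-x)_+\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $M(u)=f(x)+\inner{\nabla f(x)}{u-x}+\frac L2\|u-x\|^2+h(u)$ is
separable and $L$-strongly convex, with minimizer $T(x)$. Its minimizer over
$\{u\le v\}$ is therefore $\tilde x$, and
\[
M(\tilde x)+\tfrac L2\|v-\tilde x\|^2\le M(v)\le F(v)+\tfrac L2\|v-x\|^2 .
\]
Since $\tilde x\ge x$, Lemma~\ref{lem:basic}(b) gives $F(\tilde x)\le M(\tilde x)$.
Also $v-x=(y-x)_+$, and $v-\tilde x=(y-T(x))_+$ because $x\le T(x)$. This proves
\eqref{eq:capped}. Both $T(x)$ and $v$ are subsolutions, so
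Lemma~\ref{lem:basic}(d) gives $F(T(x))\le F(\tilde x)$ and $F(v)\le F(y)$.
Inequality \eqref{eq:values} follows.
\end{proof}

\subsection{Coordinate Sweeps}

We treat \CCD\ and \CCM\ together through one property of their updates.

\begin{definition}
Let $0<\mu\le L$. Let $y\le y'$ be subsolutions that agree outside coordinate $j$.
The passage from $y$ to $y'$ is a \emph{$\mu$-move} in coordinate $j$ if
\begin{equation}
\label{eq:move}
F(y[j{:}t])-F(y')\ge\tfrac\mu2(y'_j-t)^2\qquad\text{for all }t\in[y_j,y'_j].
\end{equation}
A \emph{$\mu$-sweep} is a sequence of consecutive $\mu$-moves, possibly empty, in
which no coordinate is used twice.
\end{definition}

\begin{lemma}
\label{lem:moves}
Let $y$ be a subsolution.
\begin{enumerate}
\item[(a)] Replacing $y_j$ by any $y'_j\in[y_j,T_j(y)]$ is an $L$-move.
\item[(b)] If $t\mapsto f(y[j{:}t])$ is $\mu$-strongly convex, then exact minimization of $F$ over coordinate $j$ is a $\mu$-move.
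\end{enumerate}
\end{lemma}

\begin{proof}
(a) The new point is a subsolution by Lemma~\ref{lem:basic}(c). For $s\ge y_j$,
Assumption~\ref{asmp:iso} gives $\partial_jf(y[j{:}s])\le\partial_jf(y)+L(s-y_j)$.
Together with \eqref{eq:slope} for $v=y$, this yields
\[
F(y')-F(y[j{:}t])\le\int_t^{y'_j}L\,(s-T_j(y))\,ds\le-\tfrac L2(y'_j-t)^2 .
\]
(b) We have $\mu\le L$ by Lemma~\ref{lem:basic}(b). The minimizer $y'_j$ is
unique, so $y'_j\ge y_j$ by Lemma~\ref{lem:basic}(d). Strong convexity gives
\eqref{eq:move}. Finally $T_j(y')=y'_j$, and $T_i(y')\ge T_i(y)\ge y'_i$ for
$i\ne j$. Thus $y'$ is a subsolution.
\end{proof}

So from a subsolution \CCD\ performs $L$-sweeps, and \CCM\ performs $\mu$-sweeps
if $f$ is $\mu$-strongly convex in each coordinate separately. Part (a) also
covers skipped coordinates and block updates. Since the points within a sweep
increase, the \CCD\ iterates satisfy
\begin{equation}
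\label{eq:forward}
y^{(k+1)}\ge T(y^{(k)}),\qquad\text{and hence}\qquad y^{(k)}\ge x^{(k)}\ \text{ if }y^{(0)}=x^{(0)} .
\end{equation}
This is the comparison of \cite{ST}. Our converse starts from the observation
that a sweep still decreases $F$ sufficiently after being truncated from below by
an arbitrary point.

\begin{lemma}
\label{lem:trunc}
If a $\mu$-sweep leads from $y$ to $y'$, then for every $u\in\dom h$,
\[
F(u\vee y)-F(u\vee y')\ge\tfrac\mu2\|u\vee y'-u\vee y\|^2 .
\]
\end{lemma}

\begin{proof}
Both sides are additive over the moves of a sweep, because the moves use distinct
coordinates. So consider one move, in coordinate $j$. If $u_j\ge y'_j$, both sides
vanish. Otherwise let $t=u_j\vee y_j\in[y_j,y'_j]$. By Lemma~\ref{lem:basic}(a),
\begin{align*}
F(u\vee y')-F(u\vee y)
&=h_j(y'_j)-h_j(t)+\int_t^{y'_j}\partial_jf\big((u\vee y)[j{:}s]\big)\,ds\\
&\le h_j(y'_j)-h_j(t)+\int_t^{y'_j}\partial_jf(y[j{:}s])\,ds
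=F(y')-F(y[j{:}t]).
\end{align*}
Now apply \eqref{eq:move}.
\end{proof}

\subsection{Comparison: \GD\ vs.\ Arbitrary Sweeps}

The constant two has a simple explanation. A sweep of length $\delta$ must lower
$F$ by $L\delta^2/2$. On a slope of steepness $g$ it can lower $F$ by at most
$g\delta$. Hence $\delta\le2g/L$, while a gradient step has length $g/L$. The
difficulty is that the two algorithms follow different paths and see different
slopes. We use Lemma~\ref{lem:trunc} to transfer the decrease along one path to
the other.

\begin{lemma}
\label{lem:step}
Let $y^{(0)},\dots,y^{(l)}$ be generated by $\mu$-sweeps, and let $x\ge y^{(0)}$ be
a subsolution. Put $w^{(i)}=(y^{(i)}-T(x))_+$. Then for every $\theta\in[0,1]$,
\[
\sum_{i=1}^l\big\|w^{(i)}\vee\theta w^{(l)}-w^{(i-1)}\vee\theta w^{(l)}\big\|^2
\le(1-\theta)\,\frac L\mu\Big(\|(y^{(l)}-x)_+\|^2-\|w^{(l)}\|^2\Big).
\]
\end{lemma}

\begin{proof}
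Let $v=x\vee y^{(l)}$ and $\tilde x=T(x)\wedge v$, so that $v=\tilde x+w^{(l)}$.
For $i\le l$ we have $y^{(i)}\le v$, and hence $(y^{(i)}-\tilde x)_+=w^{(i)}$. The
point $u=\tilde x+\theta w^{(l)}$ lies in $\dom h$ and satisfies
\[
u\vee y^{(i)}=\tilde x+\big(w^{(i)}\vee\theta w^{(l)}\big).
\]
This equals $u$ for $i=0$, since $w^{(0)}=0$, and it equals $v$ for $i=l$. Summing
Lemma~\ref{lem:trunc} over the sweeps bounds the left side of the claim by
$\frac2\mu(F(u)-F(v))$. By convexity,
$F(u)-F(v)\le(1-\theta)(F(\tilde x)-F(v))$. Now apply \eqref{eq:capped}.
\end{proof}

To obtain the sharp constant we use values of $\theta$ near one, which test only
the most recent part of the path. They are combined by the following inequality
of Hardy type.

\begin{lemma}
\label{lem:hardy}
Let $0=a_0\le a_1\le\cdots$ be a bounded sequence, and put
$Q_l(\theta)=\sum_{i=1}^l(a_i\vee\theta a_l-a_{i-1}\vee\theta a_l)^2$. For all real
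$n\ge2$ and $q\in(0,1)$,
\[
\sum_{l\ge1}q^la_l^2\le\sum_{l\ge1}q^l\left[\frac{2(n+2)}{1-q}\int_0^1Q_l(\theta)\,n\theta^{n-1}d\theta+\Big(\frac{4n}3-2\Big)Q_l(0)\right].
\]
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:hardy}.
\end{proof}

\begin{theorem}
\label{thm:sweeps}
Let $y^{(0)},\dots,y^{(k)}$ be generated by $\mu$-sweeps from a subsolution, and
let $\{x^{(m)}\}$ be the \GD\ iterates from $x^{(0)}=y^{(0)}$. If $\Lambda>0$ and
\begin{equation}
\label{eq:budget}
m\ge\frac{2L}\mu\Big(k+4k^{2/3}\Lambda^{1/3}+8\Lambda\Big),
\end{equation}
then
\[
\|(y^{(k)}-x^{(m)})_+\|^2\le e^{-\Lambda}\,\|y^{(k)}-x^{(0)}\|^2 .
\]
\end{theorem}

\begin{proof}
Extend the sequence by empty sweeps, so that $y^{(l)}=y^{(k)}$ for $l\ge k$. Fix
a real $n\ge2$, let $q=n^2/(1+n^2)$, and define
\[
V_m=\sum_{l\ge1}q^l\,\|(y^{(l)}-x^{(m)})_+\|^2 .
\]
Apply Lemma~\ref{lem:hardy} to $a_l=(y^{(l)}_j-x^{(m+1)}_j)_+$, sum over $j$, and
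use Lemma~\ref{lem:step} with $x=x^{(m)}$. Since
$\int_0^1(1-\theta)n\theta^{n-1}d\theta=1/(n+1)$, we obtain for every $m\ge0$
\[
V_{m+1}\le\frac{GL}\mu\,(V_m-V_{m+1}),\qquad
G=\frac{2(n+2)(1+n^2)}{n+1}+\frac{4n}3-2 .
\]
For $n\ge2$ we have $(1+n^2)/(n+1)\le n-\frac13$, and so
\[
G+1=2n^2+\frac{2(1+n^2)}{n+1}+\frac{4n}3+1\le2n^2+\frac{10n+1}3\le2n(n+2).
\]
As $\mu\le L$, it follows that
\[
V_{m+1}\le\Big(1-\frac\mu{GL+\mu}\Big)V_m\le\exp\Big(-\frac\mu{2Ln(n+2)}\Big)V_m .
\]
Moreover $(1-q)V_m\ge q^k\|(y^{(k)}-x^{(m)})_+\|^2$ and
$(1-q)V_0\le\|y^{(k)}-x^{(0)}\|^2$. Since $q^{-k}\le e^{k/n^2}$, we conclude that
\[
\|(y^{(k)}-x^{(m)})_+\|^2\le\exp\Big(\frac k{n^2}-\frac{\mu m}{2Ln(n+2)}\Big)\|y^{(k)}-x^{(0)}\|^2 .
\]
The exponent is at most $-\Lambda$ when $\mu m/(2L)\ge k+2k/n+n(n+2)\Lambda$. If
$k\ge8\Lambda$, take $n=(k/\Lambda)^{1/3}$. Then
$2k/n+n(n+2)\Lambda\le4k^{2/3}\Lambda^{1/3}$. If $k<8\Lambda$, take $n=2$. Then
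$2k/n+n(n+2)\Lambda=k+8\Lambda\le2k^{2/3}\Lambda^{1/3}+8\Lambda$. In both cases
\eqref{eq:budget} suffices.
\end{proof}

If the updates are not organized in sweeps, a weaker bound survives.

\begin{theorem}
\label{thm:free}
Suppose $y$ is reached from a subsolution $x^{(0)}$ by $\mu$-moves in any order,
with at most $k\ge1$ moves in each coordinate. Then the \GD\ iterates from
$x^{(0)}$ satisfy
\[
\|(y-x^{(m)})_+\|^2\le\Big(1+\frac\mu{Lk}\Big)^{-m}\|y-x^{(0)}\|^2 .
\]
\end{theorem}

\begin{proof}
Regard each move as a sweep, and apply Lemma~\ref{lem:step} with $\theta=0$,
$x=x^{(m)}$ and $y^{(l)}=y$. Each coordinate of $w^{(i)}$ starts at zero and
changes at most $k$ times. By the Cauchy--Schwarz inequality, the left side is at
least $\|(y-x^{(m+1)})_+\|^2/k$. Rearrange and iterate.
\end{proof}

\subsection{Comparison: \GD\ vs.\ a Fixed Order for Quadratic $f$}
\label{sec:quadratic}

For quadratic $f$ and a fixed order we can bound the lead in both directions. The
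regularizer is still arbitrary, so the iterations are still nonlinear.

\begin{theorem}
\label{thm:quadratic}
Let $f$ be given by \eqref{eq:quadratic} with $A_{jj}=a$ for all $j$, and put
$p=1-a/(2L)$. Run \GD, and \CCD\ with a fixed order, from the same subsolution.
For $k,m\ge1$ let $\eta=\exp(-2(k-pm)^2/m)$. Then
\begin{align}
\|(y^{(k)}-x^{(m)})_+\|&\le2\eta\,\|y^{(k)}-x^{(0)}\|&&\text{if }pm\ge k,\label{eq:qup}\\
\|(x^{(m)}-y^{(k)})_+\|&\le2m\eta\,\|x^{(1)}-x^{(0)}\|&&\text{if }pm\le k.\label{eq:qdown}
\end{align}
\end{theorem}

\begin{proof}
Number the coordinates in the order of their visits. The matrix $P=I-A/L$ has
nonnegative entries by Assumption~\ref{asmp:iso}, and $\lambda_{\max}(P)\le1$. Write
$P=N+U$, where $N$ is its strictly lower triangular part. For $\zeta>0$ let
$P_\zeta=N+\zeta U$. The symmetric part of $P_\zeta$ is
$\frac{1+\zeta}2P+\frac{\zeta-1}2(1-a/L)I$, whose largest eigenvalue is at most
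$1-p+p\zeta$. By \eqref{eq:berger},
\begin{equation}
\label{eq:power}
\|P_\zeta^i\|\le2(1-p+p\zeta)^i .
\end{equation}
Choose $\zeta=\exp(4(k-pm)/m)$. Then \eqref{eq:hoeffding} gives
\begin{equation}
\label{eq:chernoff}
\zeta^{-k}(1-p+p\zeta)^m\le\eta .
\end{equation}

With $S=(S_1,\dots,S_d)$ acting componentwise, the two iterations read
\[
y^{(l)}=S\big(Ny^{(l)}+Uy^{(l-1)}-b/L\big),\qquad
x^{(i)}=S\big(Nx^{(i-1)}+Ux^{(i-1)}-b/L\big).
\]
By \eqref{eq:prox}, both the array $W_{l,i}=(y^{(l)}-x^{(i)})_+$ and the array
$W_{l,i}=(x^{(i)}-y^{(l)})_+$ satisfy
\begin{equation}
\label{eq:array}
W_{l,i}\le NW_{l,i-1}+UW_{l-1,i-1}\qquad(l,i\ge1).
\end{equation}

For the first array, we claim that
$W_{l,i}\le\zeta^{-l}P_\zeta^i(y^{(k)}-x^{(0)})$ for $0\le l\le k$ and $i\ge0$, when
$pm\ge k$. This holds for $l=0$, where $W_{0,i}=0$. It holds for $i=0$ because
$\zeta\le1$ and $y^{(l)}\le y^{(k)}$. The general case follows from
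\eqref{eq:array} by induction on $i$. Now \eqref{eq:power} and \eqref{eq:chernoff}
give \eqref{eq:qup}.

For the second array, suppose $pm\le k$, so that $\zeta\ge1$. Let
$g=x^{(1)}-x^{(0)}\ge0$. We claim that
$W_{l,i}\le\zeta^{-l}\sum_{r=0}^{i-1}P_\zeta^rg$. This holds for $i=0$, where
$W_{l,0}=0$. It holds for $l=0$ because \eqref{eq:prox} gives
$x^{(r+1)}-x^{(r)}\le P^rg\le P_\zeta^rg$. The general case again follows from
\eqref{eq:array} by induction on $i$. Since $1-p+p\zeta\ge1$, each of the $m$ terms
in the bound on $W_{k,m}$ has norm at most $2\eta\|g\|$. This proves
\eqref{eq:qdown}.
\end{proof}

\section{Convergence Rates}
\label{sec:rates}

To state the results in terms of objective values and the initial distance, we
need to know that the iterates do not travel too far.

\begin{lemma}
\label{lem:radius}
If $x^\star$ minimizes $F$ and $y$ is reached from a subsolution $x^{(0)}$ by
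$\mu$-moves, then $\|y-x^{(0)}\|\le\|x^\star-x^{(0)}\|$.
\end{lemma}

\begin{proof}
The point $x^\star$ is a subsolution. By Lemma~\ref{lem:basic}(c) and (d),
$x^\star\vee x^{(0)}$ is also a minimizer. Lemma~\ref{lem:trunc} with $u=x^\star$,
applied to one move at a time, then forces $x^\star\vee y=x^\star\vee x^{(0)}$.
Hence $0\le y-x^{(0)}\le(x^\star-x^{(0)})_+$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asmp:iso} hold and let $x^\star$ minimize $F$. Start all methods
from the same subsolution $x^{(0)}$, put $R=\|x^\star-x^{(0)}\|$, and let
$\{x^{(m)}\}$ be the \GD\ iterates.
\begin{enumerate}
\item[(a)] If $y^{(k)}$ is reached by $k$ $\mu$-sweeps, $\Lambda>0$, and $m$ satisfies \eqref{eq:budget}, then
\[
F(x^{(m+1)})\le F(y^{(k)})+\tfrac12LR^2e^{-\Lambda}.
\]
This applies to \CCD\ with $\mu=L$, for which \eqref{eq:headline} holds. It applies
to \CCM\ if $f$ is $\mu$-strongly convex in each coordinate.
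\item[(b)] If $y$ is reached by at most $k$ $\mu$-moves per coordinate, in any order, then
\[
F(x^{(m+1)})\le F(y)+\tfrac12LR^2\Big(1+\frac\mu{Lk}\Big)^{-m}.
\]
\item[(c)] In the setting of Theorem~\ref{thm:quadratic},
\begin{align*}
F(x^{(m+1)})&\le F(y^{(k)})+2LR^2\eta^2&&\text{if }pm\ge k,\\
F(y^{(k+1)})&\le F(x^{(m)})+2m^2LR^2\eta^2&&\text{if }pm\le k.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), (b) and the first line of (c), apply \eqref{eq:values} with $x=x^{(m)}$.
Bound the lead by Theorem~\ref{thm:sweeps}, Theorem~\ref{thm:free} or
\eqref{eq:qup}, and use Lemma~\ref{lem:radius}. The right inequality in
\eqref{eq:headline} follows from \eqref{eq:forward} and Lemma~\ref{lem:basic}(d).
The same two facts and \eqref{eq:values} give
\[
F(y^{(k+1)})\le F(T(y^{(k)}))\le F(x^{(m)})+\tfrac L2\|(x^{(m)}-y^{(k)})_+\|^2 .
\]
The second line of (c) now follows from \eqref{eq:qdown}, since
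$\|x^{(1)}-x^{(0)}\|\le\|y^{(1)}-x^{(0)}\|\le R$.
\end{proof}

We note two consequences. First, no choice of orders improves the exponent of a
sublinear rate. Suppose that \CCD\ achieves $F(y^{(k)})-F(x^\star)\le Ck^{-\alpha}$ for
all large $k$ on some instance. Part (a) with $\Lambda=(\alpha+1)\log k$ shows that
on the same instance
\[
F(x^{(m)})-F(x^\star)\le(2^\alpha C+o(1))\,m^{-\alpha}.
\]

Second, let $f$ be quadratic with $A_{jj}=L$, so that $p=1/2$, and fix any
$\alpha>0$. By part (c), the value reached by $k$ Gauss--Seidel sweeps in any fixed
order lies between the values reached by $2k\pm O(\sqrt{k\log k})$ Jacobi steps, up
to an error $LR^2k^{-\alpha}$. The implied constant depends only on $\alpha$. Combined
with part (a), this says that $k+o(k)$ sweeps in \emph{any} fixed order match $k$
sweeps in the \emph{best} sequence of orders, up to an error of the same size.

The next proposition shows which features of the theorem are unavoidable.

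\begin{proposition}
\label{prop:sharp}
Let $L=1$.
\begin{enumerate}
\item[(a)] \emph{The constants are optimal.} For each $c\in(0,2)$ there is a sequence
of quadratic instances of Theorem~\ref{thm:main}, indexed by $k$, with fixed
dimension, $1$-Lipschitz gradient and $R=1$, such that \CCD\ satisfies
\[
\liminf_{k\to\infty}\ k\big(F(x^{(\lfloor ck\rfloor)})-F(y^{(k)})\big)>0 .
\]
For $\mu\le1/2$ the same holds for \CCM\ and each $c\in(0,2/\mu)$, with $A_{jj}=\mu$.
\item[(b)] \emph{Sweeps and an error term are needed.} For all $k,m\ge1$ there is an
instance of Theorem~\ref{thm:main} with $R\le1$ in which $k$ updates
$y_j\leftarrow T_j(y)$ per coordinate, suitably ordered, reach a minimizer, while
\[
F(x^{(m)})-F(x^\star)\ge\frac{e^{-18m/k}}{2\cdot72^2\,k}.
\]
\item[(c)] \emph{Both hypotheses are needed.} For each $m\ge2$ there is a convex
quadratic on $\RR^2$ with $1$-Lipschitz gradient, and a starting point with $R\le1$,
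such that \CCD\ and \GD\ satisfy
\[
F(y^{(k)})-F(x^\star)\le4^{-k}\ \text{ for all }k,\qquad F(x^{(m)})-F(x^\star)\ge\frac1{4096\,m}.
\]
The example can be chosen to satisfy Assumption~\ref{asmp:iso}, or instead to start
from a subsolution.
\end{enumerate}
\end{proposition}

\begin{proof}
The examples are constructed in Appendix~\ref{app:sharp}.
\end{proof}

Part (b) with $k=1$ shows that no number of gradient steps independent of the
dimension matches even one sweep exactly. For general $k$ it shows that
Theorem~\ref{thm:main}(b) has the right order of decay. Thus an error of
$e^{-\Lambda}$ costs a \emph{factor} of order $\Lambda$ in gradient steps against a
free schedule, but only lower order terms against sweeps when $\Lambda=o(k)$.

\section{Conclusion}
\label{sec:conclusion}

In the setting where cyclic coordinate descent is known to dominate gradient
descent, it is at most twice as fast, on every instance and for every sequence of
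orders. For a quadratic loss with a separable regularizer, Gauss--Seidel in any
fixed order attains this factor over Jacobi.

Two questions remain open. The lower order term in Theorem~\ref{thm:sweeps} grows
like $k^{2/3}$, against $k^{1/2}$ in Theorem~\ref{thm:quadratic}. We do not know
whether the larger exponent is necessary. Also, our guarantee of a speedup larger
than one covers only quadratic $f$. It would be interesting to know whether a fixed
order achieves a factor close to two for every $f$ satisfying
Assumption~\ref{asmp:iso} whose curvature along each coordinate stays close to $L$.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:hardy}}
\label{app:hardy}

Put $\beta=1-q$. For any bounded sequence with $c_0=0$, summation by parts gives
\begin{equation}
\label{eq:parts}
\sum_{l\ge1}q^l(c_l-c_{l-1})=\beta\sum_{l\ge1}q^lc_l .
\end{equation}
Indices with $a_l=0$ contribute nothing to any sum below, and we omit them. Define
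\[
J_l=(n+1)\sum_{i=1}^l\int_{a_{i-1}}^{a_i}t^n(a_i-t)\,dt,\qquad
r_l=\frac{J_l}{a_l^{n+2}},\qquad
\delta_l=\frac{J_l-J_{l-1}}{a_l^{n+2}} .
\]
Then $0<r_l\le1$, and the following sums are finite:
\[
X=\sum_lq^la_l^2,\qquad Z=\sum_lq^la_l^2r_l,\qquad E=\sum_lq^l(a_l-a_{l-1})^2 .
\]
We have
$(a_i\vee\theta a_l-a_{i-1}\vee\theta a_l)^2=2\int_{a_{i-1}}^{a_i}(a_i-t)\,\mathbf 1\{t>\theta a_l\}\,dt$.
Integrating in $\theta$ gives
\[
\int_0^1Q_l(\theta)\,n\theta^{n-1}d\theta=\frac{2a_l^2r_l}{n+1}.
\]
Also $E=\beta\sum_lq^lQ_l(0)$ by \eqref{eq:parts}. With $\kappa=(n+2)/(n+1)$, the
lemma is therefore equivalent to
\begin{equation}
\label{eq:goal}
\beta X\le4\kappa Z+\Big(\frac{4n}3-2\Big)E .
\end{equation}

\paragraph{Step 1: a single increment.}
Let $\epsilon=1-a_{l-1}/a_l\in[0,1]$. Jensen's inequality for the density
$2t/\epsilon^2$ on $[0,\epsilon]$ gives
\[
\delta_l=(n+1)\int_0^\epsilon t(1-t)^n\,dt\ge(n+1)\frac{\epsilon^2}2\Big(1-\frac{2\epsilon}3\Big)^n ,
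\]
and this is trivially true for $\epsilon=0$. Since $n/2\ge1$, Bernoulli's inequality
yields $\sqrt{2\delta_l/(n+1)}\ge\epsilon-n\epsilon^2/3$. Hence
\[
a_l^2-a_{l-1}^2=a_l^2(2\epsilon-\epsilon^2)
\le2a_l^2\sqrt{\frac{2\delta_l}{n+1}}+\Big(\frac{2n}3-1\Big)(a_l-a_{l-1})^2 .
\]
Multiplying by $q^l$, summing, and using \eqref{eq:parts}, we get
\begin{equation}
\label{eq:stepone}
\beta X\le2\sqrt{\frac2{n+1}}\,\sum_lq^la_l^2\sqrt{\delta_l}+\Big(\frac{2n}3-1\Big)E .
\end{equation}

\paragraph{Step 2: the sum of square roots.}
Let $s=2/(n+2)\in(0,1)$, so that $J_l^s=a_l^2r_l^s$. By concavity,
\[
J_l^s-J_{l-1}^s\ge sJ_l^{s-1}(J_l-J_{l-1})=s\,a_l^2r_l^{s-1}\delta_l .
\]
By \eqref{eq:parts} and H\"older's inequality,
\[
\sum_lq^la_l^2r_l^{s-1}\delta_l\le\frac\beta s\sum_lq^la_l^2r_l^s\le\frac\beta s\,Z^sX^{1-s}.
\]
H\"older's inequality also gives $\sum_lq^la_l^2r_l^{1-s}\le Z^{1-s}X^s$. Combining
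the two bounds by the Cauchy--Schwarz inequality,
\[
\sum_lq^la_l^2\sqrt{\delta_l}\le\sqrt{\beta XZ/s}.
\]

\paragraph{Step 3: conclusion.}
Since $2/(s(n+1))=\kappa$, inequality \eqref{eq:stepone} becomes
\[
\beta X\le2\sqrt{\kappa\beta XZ}+\Big(\frac{2n}3-1\Big)E
\le\frac{\beta X}2+2\kappa Z+\Big(\frac{2n}3-1\Big)E .
\]
This rearranges to \eqref{eq:goal}. \qed

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\paragraph{Part (a).}
Choose $c'\in(c,2)$ and $d\ge2$ with $c'(1+1/d)<2$. Let $\rho=1-1/k$, let $\mathbf 1$
be the all-ones vector, and take
\[
f(x)=\tfrac12\|x\|^2-\frac\rho{2d}\inner{\mathbf 1}x^2,\qquad h=0,\qquad x^{(0)}=-\mathbf 1/\sqrt d .
\]
Up to scaling, this is the family of quadratics studied in \cite{GOVW}. The Hessian
has eigenvalues $1$ and $1/k$, Assumption~\ref{asmp:iso} holds, $x^\star=0$, and
$x^{(0)}$ is a subsolution. We have $x^{(m)}=\rho^mx^{(0)}$, so
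$kF(x^{(m)})=\rho^{2m}/2$. Theorem~\ref{thm:main}(c) applies to any fixed order,
with $p=(1+\rho/d)/2$. By the choice of $d$, the difference $k-1-p\lfloor c'k\rfloor$
grows linearly in $k$. Hence $F(y^{(k)})\le F(x^{(\lfloor c'k\rfloor)})+o(1/k)$, and
the lower limit is at least $(e^{-2c}-e^{-2c'})/2>0$.

For \CCM, take $f(x)=\frac\mu2(x_1^2+x_2^2)-\mu\rho x_1x_2$, $h=0$ and
$x^{(0)}=-(1,1)/\sqrt2$. The gradient is $1$-Lipschitz for $\mu\le1/2$, and the other
hypotheses hold as before. Here $x^{(m)}=(1-\mu/k)^mx^{(0)}$ and
$z^{(k)}=-(\rho^{2k-1},\rho^{2k})/\sqrt2$. Therefore
\[
kF(x^{(\lfloor ck\rfloor)})\to\tfrac\mu2e^{-2c\mu},\qquad kF(z^{(k)})\to\tfrac\mu2e^{-4}.
\]
The first limit is the larger one when $c<2/\mu$.

\paragraph{Part (b).}
Let $d=\lceil5m/k\rceil+1$. With the conventions $x_0=1$ and $x_{d+1}=0$, let
\[
f(x)=\frac1{8k}\sum_{j=0}^d(x_{j+1}-x_j)^2 .
\]
Then $x_j-\partial_jf(x)=(1-\frac1{2k})x_j+\frac1{4k}(x_{j-1}+x_{j+1})$, so
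Assumption~\ref{asmp:iso} holds. Put
\[
\gamma=\tfrac12\Big(1-\big(1-\tfrac1{2k}\big)^k\Big)\in\big[\tfrac16,\tfrac14\big],\qquad
y=(\gamma,\gamma^2,\dots,\gamma^d).
\]
Let $h$ be the indicator function of $\{x\le y\}$, and start from the subsolution $0$.
Update coordinate $1$ $k$ times, then coordinate $2$ $k$ times, and so on. The $k$
updates raise each coordinate to $\gamma$ times its predecessor, so the schedule ends
at $y$. By Lemmas~\ref{lem:moves}(a) and~\ref{lem:basic}(d), $y$ is a minimizer, and
$\|y\|\le1$.

Since $1-\frac1{2k}+\frac1{4k}(12+\frac1{12})\le1+\frac3k$, induction on $i$ gives
$x^{(i)}_j\le12^{-j}(1+3/k)^i$ for $0\le j\le d+1$. The choice of $d$ ensures
$e^{3m/k}\le2^{d-1}$, so $x^{(m)}_d\le\frac126^{-d}$. Thus
\[
y_d-x_d^{(m)}\ge\tfrac126^{-d}\ge e^{-9m/k}/72 .
\]
Finally, apply Lemma~\ref{lem:trunc} with $u=x^{(m)}$ to each update. Since
$0\le x^{(m)}\le y$ and each coordinate moves $k$ times, the Cauchy--Schwarz
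inequality gives $F(x^{(m)})-F(y)\ge\|y-x^{(m)}\|^2/(2k)$. The claim follows.

\paragraph{Part (c).}
Let $\sigma=\frac12(1-1/m)\in[\frac14,\frac12)$, $h=0$ and
$f(x)=\frac12\|x\|^2-\frac\sigma2(x_1+x_2)^2$. The Hessian has eigenvalues $1$ and
$1/m$, Assumption~\ref{asmp:iso} holds, and $x^\star=0$. A sweep in the order $1,2$
multiplies the iterate by
\[
\begin{pmatrix}\sigma&\sigma\\ \sigma^2&\sigma+\sigma^2\end{pmatrix}.
\]
The characteristic polynomial $t^2-(2\sigma+\sigma^2)t+\sigma^2$ is positive at
$\sigma/2$ and negative at $\sigma$. So there is an eigenvalue
$\nu\in(\sigma/2,\sigma)$, with eigenvector $x^{(0)}=(\sigma,\nu-\sigma)$ of norm less
than one. From this point, $F(y^{(k)})\le\frac12\nu^{2k}\le4^{-k}$. On the other hand
$x^{(m)}=\frac\nu2(2\sigma)^m(1,1)$, and since $\nu>1/8$,
\[
F(x^{(m)})=\frac{\nu^2}{4m}\Big(1-\frac1m\Big)^{2m}\ge\frac1{4096\,m}.
\]
The gradient at $x^{(0)}$ is $(\sigma(1-\nu),\ \nu-\sigma-\sigma\nu)$. Its first entry
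is positive and its second is negative. Now reflect the first coordinate in both the
function and the starting point. All objective values along both algorithms are
unchanged. Assumption~\ref{asmp:iso} no longer holds, but the initial gradient is
negative in both entries, so the starting point is a subsolution. \qed

\end{document}
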